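# The price of a noisy edge: estimation versus search for Max Independent Set on planar and minor-free graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that an $n$-vertex graph becomes planar, or $H$-minor-free, when $d$ unknown edges are deleted. We ask how many vertices each such edge costs a polynomial-time algorithm for Max Independent Set, allowing a further error of $\epsilon n$ for any fixed $\epsilon>0$. Our lower bounds assume P ≠ NP.

For *estimating* the optimum, the cost is exactly $1/4$, both for planar graphs and for every non-planar $H$. A constant level of the Sherali-Adams hierarchy attains it. For *finding* an independent set, the cost is strictly larger than $1/4$, already for planar graphs. Thus no efficient rounding matches this bound on the integrality gap.

We give a rounding of cost $1/2$ for every $H$. Our main result is that no smaller constant works for all $H$. This last result, and only this one, uses the Unique Games Conjecture, whose proof was announced in 2026.

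## 1 Introduction

Max Independent Set is very hard to approximate in general, but it has a polynomial time approximation scheme on planar graphs and on graphs that exclude a fixed minor. Magen and Moharrami [17] asked what survives when an adversary adds $d$ edges to such a graph. They showed that the Sherali-Adams hierarchy still estimates the independence number $\alpha(G)$, with an additive error of about $d$. Their linear program never needs to identify the added edges, because the decomposition of the clean graph appears only in the analysis. For the same reason, the analysis does not produce an independent set.

Later algorithms do produce one, with error $O(d)$. This suggests that the difference between estimation and search was an artifact of the first proof. We test this suggestion by asking for the exact cost of one noisy edge in each of the two tasks. Throughout, we allow an extra error of $\epsilon n$, and lower bounds assume P ≠ NP.

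The two costs are different.

- Sherali-Adams overestimates $\alpha(G)$ by at most $d/4$ (Theorem 1). No polynomial-time estimate has a better constant, even on noisy planar graphs (Theorem 3).
- There is a constant $c_0>1/4$ such that, for $c<c_0$, no polynomial-time algorithm finds a set within $cd$ of the optimum on noisy planar graphs (Theorem 4).
- A set within $d/2$ of the optimum can be found for every excluded minor (Theorem 2). Given the Unique Games Conjecture, every constant below $1/2$ fails for some excluded minor (Theorem 5).

So, for guarantees that hold for all excluded minors, search costs exactly twice as much as estimation. We do not determine the exact cost of search for planar graphs. By taking complements, all these statements also hold for Min Vertex Cover.

**Previous Work:** Write $d=\delta n$. Chan and Har-Peled [4] gave a local search algorithm that finds a $(1+O(\epsilon+\delta))$-approximate independent set in a noisy planar graph. Bansal, Reichman and Umboh [3] obtained such a guarantee from a configuration LP, and also treated constraint satisfaction problems. Gupta, Lee, Li, Manurangsi and Włodarczyk [13] gave a 2-approximation for cutting a graph into pieces of bounded size, which our rounding uses. These works do not identify the best coefficient of $d$ or separate the two tasks.

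Feige and Jozeph [9] showed, under standard assumptions, that there exist optimization problems for which estimation is easier than search, and linear programs whose integrality gap no efficient rounding matches. Our separation concerns a standard problem and relaxation, under a promise on the input.

**Techniques:** The upper bounds are short. If the pieces of a decomposition are rounded independently, as in [17], both ends of a noisy edge are chosen with probability at most $1/4$. The analysis may use the best decomposition. An algorithm has to find one, and loses a factor of 2 in doing so.

Most of the work is in the lower bounds. Hardness of finding a decomposition is not enough, since an algorithm might find a large independent set without one. We therefore combine two kinds of hardness. A satisfiable formula is mapped to a nearly satisfiable constraint system with a cheap decomposition. An unsatisfiable formula is mapped to a system in which every assignment violates constraints of larger total weight than that decomposition would cut.

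For planar graphs we glue copies of a multiway cut instance [7] along a multi-prover game in the style of Feige [8]. The main result starts from the factor-2 example of Kleinberg and Tardos [16], in which each node is forbidden one label. We encode it by long codes, as in Manokaran, Naor, Raghavendra and Schwartz [18], and decode by Friedgut's theorem, as in Chawla et al. [5]. The cheap cuts in such reductions leave huge components, whereas we need minor-free ones. To get components of bounded size, we place the long codes on the questions of a game in which each player sees all but one letter of a word. We analyse this game with the density Hales-Jewett theorem, following Verbitsky's approach to parallel repetition [23].

Section 2 gives definitions and quoted results. Section 3 proves the upper bounds, Section 4 treats planar graphs, and Section 5 proves the main result.

## 2 Preliminaries

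**Noisy Graphs.** Fix a class $\mathcal C$, either the planar graphs or the $H$-minor-free graphs. An input is an unweighted graph $G$ on $n$ vertices and a number $d$. It is promised that deleting at most $d$ edges puts $G$ in $\mathcal C$.

We say that *estimation with loss $c$* is possible if, for every $\epsilon>0$, some polynomial-time algorithm returns a number $A$ with
$$\alpha(G)\le A\le \alpha(G)+cd+\epsilon n.$$
We say that *search with loss $c$* is possible if, for every $\epsilon>0$, some polynomial-time algorithm returns an independent set of size at least $\alpha(G)-cd-\epsilon n$. Algorithms are deterministic. Ours do not need to be told $d$.

**Minor-free Graphs.** An $H$-minor-free graph has at most $c_Hn$ edges, for a constant $c_H$ [22]. For every $\epsilon>0$ there is $k=k(H,\epsilon)$ such that deleting at most $\epsilon n$ of its vertices leaves components of size at most $k$. This follows by iterating the separator theorem of [1].

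**The Sherali-Adams Hierarchy.** We use the description by local distributions. A solution of level $r\ge2$ gives, for each set $S$ of at most $r$ vertices, a distribution $\mu_S$ on the independent subsets of $S$. These distributions are consistent under restriction. Let $y_v$ be the probability that $v$ is chosen, and let $y(S)=\sum_{v\in S}y_v$. Then $y_u+y_v\le1$ on every edge. The maximum of $y(G):=y(V(G))$ is at least $\alpha(G)$, and an optimal solution can be computed in time $n^{O(r)}$.

**Hard Problems.** A *projection game* is a bipartite multigraph $(U,V,E)$ with a label set for each side. Each edge $e=uv$ carries a map $\pi_e$ from labels of $u$ to labels of $v$. A labeling $L$ satisfies $e$ if $\pi_e(L(u))=L(v)$, and the *value* is the largest fraction of edges that one labeling satisfies. The game is *unique* if all the maps are bijections. We use three polynomial-time reductions from 3SAT.

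**(A)** [2, 21, 8] For every $\gamma>0$ there is a reduction to biregular projection games with constant degrees and label sets of constant size. Satisfiable formulas give value 1, and the others give value at most $\gamma$.

**(B)** [6] For some $\beta>0$ there is a reduction to a cubic graph $\Gamma$ on $\nu$ vertices and a number $0\le\tau\le\nu$. Satisfiable formulas give $\alpha(\Gamma)\ge\tau$, and the others give $\alpha(\Gamma)\le\tau-\beta\nu$.

**(UG)** For every $\gamma\in(0,1/2)$ there is a reduction to unique games with label sets of constant size. Satisfiable formulas give value at least $1-\gamma$, and the others give value at most $\gamma$.

Statement (UG) is Khot's Unique Games Conjecture [14]. A proof appears in the preprint [20]. We use it only in Section 5.

## 3 Estimating and Rounding

**Lemma 1.** *Suppose we are given a level-$r$ solution and disjoint vertex sets of size at most $r$. Let $S$ be their union, and suppose that $q$ edges join different sets. Then an independent set of size at least $y(S)-q/4$ can be found in polynomial time.*

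*Proof.* Sample from $\mu_P$ independently for each given set $P$. An edge $uv$ between two sets has both ends chosen with probability $y_uy_v\le 1/4$. Hence the number of chosen vertices minus the number of such conflicts has expectation at least $y(S)-q/4$. Fix the samples one at a time by conditional expectations, and then remove one end of each conflict. ∎

**Theorem 1.** *For every $H$ and $\epsilon>0$ there is $r$ such that the following holds. If deleting $d$ edges makes $G$ $H$-minor-free, then every level-$r$ solution satisfies*
$$y(G)\le\alpha(G)+d/4+\epsilon n.$$

*Proof.* Delete the $d$ edges, and then at most $\epsilon n$ vertices, so that the components have size at most $r=\max(2,k(H,\epsilon))$. In $G$, at most $d$ edges join different components. Apply Lemma 1. ∎

**Theorem 2.** *For every $H$ and $\epsilon>0$ there are $r$ and a polynomial-time algorithm with the following guarantee. If deleting $d$ edges makes $G$ $H$-minor-free, it rounds any level-$r$ solution to an independent set of size at least $y(G)-d/2-\epsilon n$.*

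*Proof.* The claim is trivial if $d>2n$, so assume $|E(G)|\le(c_H+2)n$. Put $\Delta=4(c_H+2)/\epsilon$ and discard the vertices of degree above $\Delta$. There are at most $\epsilon n/2$ of them.

Let $r=\max(2,k(H,\epsilon/\Delta))$. The remaining graph has a partition into parts of size at most $r$ whose cut $X^*$ has at most $d+\epsilon n$ edges. To see this, apply the separator statement to its minor-free subgraph and make each separator vertex a singleton.

We compute a partition by the local search of [13]. Start with singletons. As long as it reduces the cut, remove some set of at most $r$ vertices from their parts and make it a new part. Let $X$ be the final cut.

For each part $P$ of the partition defining $X^*$, the number of edges of $X$ inside $P$ is at most the number of edges outside $X$ that leave $P$. Summing over $P$ gives $|X\setminus X^*|\le2|X^*\setminus X|$, and so $|X|\le2|X^*|$. Lemma 1 now yields an independent set of size at least
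$$y(G)-\epsilon n/2-(d+\epsilon n)/2.\qquad∎$$

## 4 Lower Bounds

### 4.1 From Agreement Constraints to Independent Sets

An *agreement system* is a multigraph $W$ without isolated nodes, with positive integer edge weights $w_e$. Each node has a finite set of states. For each incident edge, the state of a node determines a message in $\{1,\dots,M\}$. An edge is *violated* if its two ends send different messages. Let $\mathrm{unsat}(W)$ be the least total weight violated by an assignment of states.

In all our systems the degrees, the weights, the numbers of states and $M$ are bounded by constants.

**Lemma 2.** *From such a system one can construct in polynomial time a graph $G$ and an integer $B$ with the following properties, where $K$ is a constant.*

1. *$\alpha(G)=B-\frac K4\,\mathrm{unsat}(W)$.*
2. *$G$ consists of one block of bounded size for each node of $W$, together with $Kw_e$ edges, called wires, between the two blocks of each edge $e$.*
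3. *Suppose a cyclic order of the edges at each node is supplied with $W$. For every edge set $X$ such that $W-X$ has a plane embedding with these orders, deleting the wires of $X$ makes $G$ planar.*

*Proof.* Choose $K=2^j\ge\max(4,M+1)$ and identify messages with distinct nonzero vectors of $\mathbb F_2^j$. Let $C_\mu=\{z:\langle\mu,z\rangle=1\}$. For $\mu\ne\mu'$ we have $|C_{\mu'}\setminus C_\mu|=K/4$.

For each edge $e$ and each $z\in\mathbb F_2^j$, create $w_e$ wires of type $z$. Each wire has two new endpoints, called *ports*, one in each block of $e$. Let $T_p$ be the number of ports in the block of node $p$. For each state of $p$, add a group of $T_p$ nonadjacent vertices to the block, and join different groups of the block completely.

Orient each edge $e=pq$, and consider one of its wires of type $z$. Join its port at $p$ to the groups whose message $\mu$ on $e$ has $z\notin C_\mu$. Join its port at $q$ to the groups whose message $\mu'$ on $e$ has $z\in C_{\mu'}$.

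Some maximum independent set contains one whole group in each block. Indeed, a partly chosen group can be completed. If no group of a block is used, its chosen ports can be exchanged for a group without loss.

Fix these groups, and thus an assignment of states. A wire contributes one vertex unless both its ports are blocked, which happens exactly when $z\in C_{\mu'}\setminus C_\mu$. So $e$ contributes $Kw_e$ if it is satisfied and $3Kw_e/4$ otherwise. This proves 1 and 2.

For 3, draw each block in a disc, with its vertices on the boundary and its edges as chords in general position. Group the ports by edge of $W$, following the given cyclic order. List the wires of an edge clockwise at one end and anticlockwise at the other.

Replace every crossing of chords by the planar crossover gadget of Garey, Johnson and Stockmeyer [12]. Each replacement adds a fixed number of vertices and raises the minimum vertex cover by exactly 13. So it changes $\alpha$ by a fixed amount, which we add to $B$. Now take a plane embedding of $W-X$, and replace nodes by discs and edges by parallel wires. ∎

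**Lemma 3.** *Let $c_0>0$ be a constant. Suppose a polynomial-time reduction maps a formula to a system $W$, of total weight $O(x)$, and numbers $x>0,u_0,u_1$ with $u_1-u_0\ge4c_0x$. Suppose also that:*

- *if the formula is satisfiable, then $\mathrm{unsat}(W)\le u_0$, and deleting the wires of some edge set of weight at most $x$ puts $G$ in $\mathcal C$;*
- *otherwise, $\mathrm{unsat}(W)\ge u_1$.*

*Then, unless P = NP, search with loss $c<c_0$ is impossible for $\mathcal C$.*

*Proof.* Run the algorithm on $G$ with $d=Kx$, stopping it at its time bound. Since $n=O(x)$, we can fix $\epsilon$ with $\epsilon n<(c_0-c)Kx$. For a satisfiable formula the promise holds, and the output has size at least
$$B-Ku_0/4-cKx-\epsilon n>B-Ku_1/4.$$
For an unsatisfiable formula, no independent set is that large. ∎

### 4.2 Planar Graph Case

We first show that the constant in Theorem 1 is optimal.

**Theorem 3.** *Unless P = NP, estimation with loss $c<1/4$ is impossible for planar graphs.*

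*Proof.* A game from (A) is an agreement system with unit weights. States are labels, and on the edge $e=uv$ the messages are $\pi_e(L(u))$ and $L(v)$. Deleting all $d=K|E|$ wires makes $G$ planar, so the promise holds for every formula.

The two cases give $\alpha(G)=B$ and $\alpha(G)\le B-(1-\gamma)d/4$. Choose $\gamma$ with $(1-\gamma)/4>c$. Since $n=O(d)$, an estimate with small enough $\epsilon$ distinguishes the cases. ∎

In that reduction the noisy edges are in plain sight. To go beyond $1/4$ we must hide them.

**A cut problem.** Given the cubic graph $\Gamma$ from (B), define a weighted graph $W_0$. For each vertex $g$ of $\Gamma$ it has two *terminals* $t_g,t'_g$ and a node $p_g$. For each edge $gh$ it has a node $q_{gh}$. Its edges are:

- $q_{gh}t_g$ and $q_{gh}t_h$, of weight 2;
- $q_{gh}p_g$ and $q_{gh}p_h$, of weight 1;
- $p_gt'_g$, of weight 2.

The total weight is $11\nu$. The five *terminals near $g$* are $t_g$, $t'_g$ and the terminals $t_h$ for the three neighbours $h$ of $g$.

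**Lemma 4.** *(i) $W_0$ has a partition of cut weight $6\nu-\alpha(\Gamma)$ with exactly one terminal in each part. Each part induces either a tree or the $K_{2,3}$ on $t_g$, $p_g$ and the three nodes $q_{gh}$, for some $g$.*

*(ii) Give arbitrary values to the nodes of $W_0$. Call $g$ bad if two terminals near $g$ have the same value, and let $b$ be the number of bad vertices. Then the edges whose ends have different values have weight at least $6\nu-\alpha(\Gamma)-6b$.*

*Proof.* (i) Let $I$ be a maximum independent set of $\Gamma$. Put each $q_{gh}$ with $t_g$ or $t_h$, choosing the endpoint in $I$ if there is one. Put $p_g$ with $t_g$ if $g\in I$, and with $t'_g$ otherwise. The uncut weight is $3\nu+3|I|+2(\nu-|I|)=5\nu+|I|$.

(ii) If $q_{gh}$ agrees with neither $t_g$ nor $t_h$, give it the value of $t_g$. This gains uncut weight at least 2 and loses at most 2. After these changes, $q_{gh}$ has uncut weight 2 towards the terminals, or possibly 4 if $g$ and $h$ are both bad. These edges contribute at most $3\nu+3b$.

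The uncut weight at $p_g$ is always at most 5. Suppose $g$ is not bad. Then $t'_g$ differs from all three nodes $q_{gh}$, and these three can agree only on the value of $t_g$. So the uncut weight at $p_g$ is at most 2, except that it may be 3 when all three have the value of $t_g$. The vertices of this last kind form an independent set of $\Gamma$. The total uncut weight is therefore at most $5\nu+\alpha(\Gamma)+6b$. ∎

**Gluing copies.** Apply (A) to the *same formula*, with $\gamma=\beta/120$. Colour the terminals with $0,\dots,10$ so that the five terminals near each $g$ get different colours. For this, give every $t'_g$ colour 0, and colour the $t_g$ by a greedy 10-colouring of the square of $\Gamma$.

A *test* is a vertex $v\in V$ together with a sequence of edges $e_i=u_iv$, $0\le i\le10$, with repetitions allowed. Let $Z$ be the number of tests.

The system $W$ has one copy of $W_0$ for each test. In that copy, a terminal $t$ of colour $i$ is the node $(t,u_i)$. Its state is a label of $u_i$, and on the edges of this copy it sends the image of that label under $\pi_{e_i}$. These terminal nodes are shared between copies. All other nodes belong to one copy only. Their state is a label of $v$, which they send on every edge.

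We fix the cyclic orders as follows. At a terminal node, the edges of each copy are consecutive. Within a copy, the three nodes $q_{gh}$ appear in opposite orders around $t_g$ and $p_g$. The other choices are arbitrary.

Suppose the formula is satisfiable. A labeling of value 1 gives $\mathrm{unsat}(W)=0$. Cut every copy as in Lemma 4(i), at total weight at most $x=Z(6\nu-\tau)$. Each remaining component consists of trees and copies of $K_{2,3}$ that share just one terminal node. It has a plane embedding with the chosen orders, so Lemma 2 gives a planar graph.

Suppose the formula is unsatisfiable, and fix an assignment of states. In each copy, regard the message sent by a node as its value. Consider two terminals $t,t'$ of different colours $i,j$. We claim that they have equal values in at most a $\gamma$ fraction of the copies.

To see this, label each $u\in U$ by the state of $(t,u)$. Label each $v\in V$ by choosing a random edge $e_j=u_jv$ and projecting the state of $(t',u_j)$. The expected fraction of edges satisfied equals the fraction in the claim, and it is at most $\gamma$.

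A copy therefore has at most $10\gamma\nu$ bad vertices on average. Lemma 4(ii) gives
$$\mathrm{unsat}(W)\ge Z(6\nu-\tau+\beta\nu-60\gamma\nu)=x+Z\beta\nu/2\ge(1+\beta/12)x.$$
Lemma 3, with $c_0=(1+\beta/12)/4$, proves the following.

**Theorem 4.** *There is a constant $c_0>1/4$ such that, unless P = NP, search with loss $c<c_0$ is impossible for planar graphs.*

Theorem 1 guarantees an independent set of size $y(G)-d/4-\epsilon n$. By Theorem 4, for small enough $\epsilon$ no polynomial-time rounding of any fixed level always finds one, unless P = NP. Theorems 3 and 4 also hold for the $H$-minor-free graphs whenever $H$ is non-planar, since that class contains all planar graphs.

## 5 Main result: the Cost of Search on Noisy Minor-Free Graphs

**Theorem 5.** *Assume (UG) and P ≠ NP. For every $c<1/2$ there is a graph $H$ such that search with loss $c$ is impossible for the $H$-minor-free graphs.*

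We prepare three tools and then give the reduction.

**Bounded degree.** We may assume that the games in (UG) have constant maximum degree. This follows by the usual expander replacement (compare [19]), which we recall.

On the set of edges at each vertex, place a constant-degree regular expander whose nontrivial normalized eigenvalues have absolute value at most $\lambda$. The new vertices are the incident vertex-edge pairs. For each $e=uv$, each expander neighbour $e'$ of $e$ at $u$, and each expander neighbour $e''$ of $e$ at $v$, impose $\pi_e$ between $(u,e')$ and $(v,e'')$. Degrees are now constant, and the value has not decreased.

Fix a labeling of the new game. Let $P_e$ be the distribution of the label of $(u,e')$ for a random neighbour $e'$, and let $P_u$ be the average of $P_e$ over the edges at $u$. Define $Q_e,Q_v$ likewise. Expansion gives $\mathbb E\|P_e-P_u\|_2^2\le\lambda^2$, and the same for $Q$. The satisfied fraction is
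$$\mathbb E\langle\pi_eP_e,Q_e\rangle\le\mathbb E\langle\pi_eP_u,Q_v\rangle+2\lambda,$$
which is at most the old value plus $2\lambda$. We may take $\lambda$ as small as we wish.

**Juntas.** For a function $f$ from a Boolean cube to a finite set, let
$$I(f)=\sum_j\Pr_z[f(z)\ne f(z^{\oplus j})],$$
where $z^{\oplus j}$ is $z$ with bit $j$ flipped. Friedgut's theorem [10] says that a Boolean-valued $f$ with $I(f)\le J$ agrees, outside a $\xi$ fraction of inputs, with a function of at most $C(J,\xi)$ bits. We need this for arbitrary ranges.

**Lemma 5.** *For all $J,\xi>0$ there is $s_0$ such that every $f$ with $I(f)\le J$ agrees, outside a $\xi$ fraction of inputs, with a function of at most $s_0$ bits. The bound is independent of the dimension and the range.*

*Proof.* Let $\rho_\ell=\Pr[f=\ell]$. Summing the edge-isoperimetric inequality of the cube over the level sets gives $\sum_\ell\rho_\ell\log_2(1/\rho_\ell)\le I(f)$.

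Put $Q=2^{2J/\xi}$. The values with $\rho_\ell<1/Q$ have total probability at most $\xi/2$. There are at most $Q$ other values, and the indicator of each has $I\le J$. Approximate each of these indicators within $\xi/(2Q)$ by Friedgut's theorem. Output the first value whose approximate indicator is 1, or a fixed value if there is none. ∎

**Cells and views.** Let $(U,V,E)$ be a unique game with $R$ labels and maximum degree $\Delta$. Fix integers $N\ge3$ and $D\ge1$.

A *cell* is a pair $a=(\mathbf e,\mathbf t)\in E^D\times\{0,\dots,N\}^D$. Write $e_h=u_hv_h$ for $1\le h\le D$. Coordinate $h$ of the cell spells the word of length $N$
$$\underbrace{v_h\cdots v_h}_{t_h}\ \underbrace{u_h\cdots u_h}_{N-t_h}.$$
Let $a_j\in(U\cup V)^D$ be the tuple of letters in position $j$.

The *view* $a^{(i)}$ consists of the index $i$, the tuples $a_j$ for $j\ne i$, and those edges $e_h$ for which both $u_h$ and $v_h$ are still visible in coordinate $h$. Different cells can share a view. Bounded degree gives the following fact.

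$$\text{Given } j \text{ and } a_j, \text{ there are at most } (\Delta(N+1))^D \text{ choices for } a.\tag{1}$$

Let $\Lambda(a)$ be the set of ways to choose, in each coordinate $h$, labels for $u_h$ and $v_h$ that satisfy $e_h$. This set depends only on $\mathbf e$. For a view $\omega$, define $\Lambda(\omega)$ in the same way, using just the visible vertices and edges of each coordinate.

Because the constraints are bijections, restriction is a bijection from $\Lambda(a)$ to $\Lambda(a^{(i)})$. Both sets have size $R^D$, and we identify them whenever $a$ is fixed.

**Lemma 6.** *For all $N\ge3$, $s\ge1$ and $\eta>0$ there are $D$ and $\gamma_0>0$ with the following property. Suppose the game has value at most $\gamma_0$, and each view $\omega$ has a list $S(\omega)\subseteq\Lambda(\omega)$ of size at most $s$. Then for a uniformly random cell,*
$$\Pr_a\Big[\bigcap_{i=1}^NS(a^{(i)})\ne\emptyset\Big]\le\eta.$$

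*Proof.* Put $\theta=\eta s^{-N}$. A *combinatorial line* in $\{0,\dots,N\}^D$ is a sequence $\mathbf t^0,\dots,\mathbf t^N$ in which a nonempty set of moving coordinates equals $j$ in $\mathbf t^j$, while the other coordinates stay fixed. By the density Hales-Jewett theorem [11], we can choose $D$ so that every subset of density at least $\theta/2$ contains such a line. Choose $\gamma_0<\theta/(2(N+2)^D)$.

Suppose the conclusion fails. For each view, independently choose a random $\sigma(\omega)\in S(\omega)$, or any element of $\Lambda(\omega)$ if the list is empty. Call a cell *unanimous* if its $N$ views choose the same labeling. Some outcome $\sigma$ makes at least a $\theta$ fraction of the cells unanimous. Fix it.

For at least a $\theta/2$ fraction of the tuples $\mathbf e$, the points $\mathbf t$ with $(\mathbf e,\mathbf t)$ unanimous have density at least $\theta/2$, and so contain a line. There are at most $(N+2)^D$ lines. Hence one fixed line consists of unanimous cells for more than a $\gamma_0$ fraction of the tuples $\mathbf e$.

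The cells $(\mathbf e,\mathbf t^{j-1})$ and $(\mathbf e,\mathbf t^j)$ spell words that differ only in position $j$, so they have the same $j$th view. Thus, for these tuples $\mathbf e$, all cells on the line choose the same labeling.

Take a moving coordinate $h$. By averaging, fix the edges in the other coordinates so that this agreement holds for more than a $\gamma_0$ fraction of the edges $e_h$. The first view of $(\mathbf e,\mathbf t^0)$ now depends only on $u_h$, so its choice defines a label for $u_h$. Similarly, the first view of $(\mathbf e,\mathbf t^N)$ depends only on $v_h$ and defines a label for it. This labeling of the game satisfies more than a $\gamma_0$ fraction of the edges, a contradiction. ∎

*Proof of Theorem 5.* Fix a small $\eta>0$, and choose the remaining constants in this order.

1. Take $m=2^b\ge\max(2,1/\eta)$. Put $N=m+1$, $w=\lceil Nb/\eta\rceil$ and $J=2w/\eta$.
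2. Take $s_0$ from Lemma 5 for $J$ and $\xi=\eta/N$. Put $s=s_0+2^{s_0}$.
3. Take $D,\gamma_0$ from Lemma 6.
4. Apply the bounded-degree form of (UG) with $\gamma=\min(\gamma_0,\eta/(ND))$.

From now on, positions are added modulo $N$.

**The system.** The nodes of $W$ are the pairs $(\omega,z)$, where $\omega$ is a view and $z\in\mathbb Z_m^{\Lambda(\omega)}$. Writing the entries in binary, we also regard $z$ as a string of $bR^D$ bits. The states of the node are the elements of $\Lambda(\omega)$.

For every cell $a$, position $i$ and $z\in\mathbb Z_m^{\Lambda(a)}$, add:

- a *shift edge* of weight $w$ from $(a^{(i)},z)$ to $(a^{(i+1)},z-\mathbf 1)$, where $\mathbf 1$ is the all-ones vector over $\mathbb Z_m$;
- for every bit $j$, a *flip edge* of weight 1 from $(a^{(i)},z)$ to $(a^{(i)},z^{\oplus j})$.

On each of these edges, a node sends its state, regarded as an element of $\Lambda(a)$. By (1), degrees are bounded.

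Let $Z$ be $wm^{R^D}$ times the number of cells. The total weight is $O(Z)$. An assignment of states gives a function $f_\omega:\mathbb Z_m^{\Lambda(\omega)}\to\Lambda(\omega)$ for each view. With $f_i=f_{a^{(i)}}$, the violated weight is
$$Z\cdot\mathbb E_a\sum_{i=1}^N\Big(\Pr_z[f_i(z)\ne f_{i+1}(z-\mathbf 1)]+\frac{I(f_i)}{w}\Big).\tag{2}$$

**Satisfiable formulas.** Let $L$ satisfy at least a $1-\gamma$ fraction of the edges of the game. Call a cell *good* if $L$ satisfies all its $D$ edges. At most a $D\gamma$ fraction of cells are not good.

For each view $\omega$, let $\ell(\omega)$ be the restriction of $L$ if this belongs to $\Lambda(\omega)$, and any element of $\Lambda(\omega)$ otherwise. Give every node $(\omega,z)$ the state $\ell(\omega)$. Only shift edges of cells that are not good can be violated. Hence
$$\mathrm{unsat}(W)\le ND\gamma Z\le\eta Z.$$

The labeling $L$ also determines a decomposition. Read entries of $z$ as integers in $\{0,\dots,m-1\}$. Give the node $(\omega,z)$, with $\omega=a^{(i)}$, the *tag*
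$$(j,a_j),\qquad\text{where } j=i+1+z_{\ell(\omega)}.$$
Since $N=m+1$, we have $j\ne i$. So $a_j$ is visible in $\omega$, and the tag is well defined. By (1), only boundedly many nodes share a tag.

Let $X$ be the set of edges whose ends have different tags. It has three kinds of edges.

- A shift edge of a good cell raises $i$ by one. It lowers $z_{\ell(\omega)}$ by one unless that entry is 0, so the tag changes with probability at most $1/m$. These edges contribute at most $NZ/m\le(1+\eta)Z$.
- Shift edges of other cells contribute at most $\eta Z$.
- A flip edge changes the tag only if it flips one of the $b$ bits of $z_{\ell(\omega)}$. These edges contribute at most $NbZ/w\le\eta Z$.

So $X$ has weight at most $(1+3\eta)Z$. Deleting its wires from the graph $G$ of Lemma 2 leaves components with at most $k$ vertices, where $k$ depends only on $\eta$. The remaining graph excludes $H=K_{k+1}$ as a minor.

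**Unsatisfiable formulas.** We show that every assignment violates weight at least $(2-6\eta)Z$. We may assume that it violates at most $2Z$.

Call a view *tame* if $I(f_\omega)\le J$. By (2), $\mathbb E_a\sum_iI(f_i)\le2w$. Markov's inequality shows that, for at least a $1-\eta$ fraction of cells, all $N$ views are tame.

For a tame view, let $g_\omega$ be the approximation to $f_\omega$ from Lemma 5. Let $S(\omega)$ contain every $\ell$ such that $g_\omega$ depends on $z_\ell$ or takes the value $\ell$. Then $|S(\omega)|\le s$. Give the other views empty lists. By Lemma 6, for at least a $1-2\eta$ fraction of cells, all views are tame and their lists have empty intersection.

Fix such a cell $a$, and write $g_i,S_i$ for the functions and lists of its views. For each $\ell\in\Lambda(a)$, choose a position $i(\ell)$ with $\ell\notin S_{i(\ell)}$. Draw $z$ uniformly from $\mathbb Z_m^{\Lambda(a)}$, and define $z^1,\dots,z^N$ by
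$$z^{\,i(\ell)+j}_\ell=z_\ell-j\qquad(0\le j\le N-1).$$
Each $z^i$ is uniform. Moreover, $z^{i+1}_\ell=z^i_\ell-1$ unless $i+1=i(\ell)$, and in that case $g_{i+1}$ ignores entry $\ell$. Therefore
$$g_{i+1}(z^i-\mathbf 1)=g_{i+1}(z^{i+1})\quad\text{for every } i.$$

The values $g_1(z^1),\dots,g_N(z^N)$ cannot all be equal, since a common value would lie in every list. A nonconstant cyclic sequence changes at least twice. (A similar count around a cycle is used for sampling schemes on strings in [15].) Taking expectations,
$$\sum_{i=1}^N\Pr_z[g_i(z)\ne g_{i+1}(z-\mathbf 1)]\ge2.$$
Replacing the $g_i$ by the $f_i$ changes each term by at most $2\eta/N$. Now (2) gives
$$\mathrm{unsat}(W)\ge(1-2\eta)(2-2\eta)Z\ge(2-6\eta)Z.$$

Finally, apply Lemma 3 with $x=(1+3\eta)Z$, $u_0=\eta Z$ and $u_1=(2-6\eta)Z$. It rules out every loss below
$$\frac{2-7\eta}{4(1+3\eta)},$$
and this exceeds $c$ when $\eta$ is small enough. ∎

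## 6 Discussion

The Sherali-Adams value benefits from the best decomposition of a graph, whether or not that decomposition can be found. Our results show that this advantage over search algorithms is real, unless P = NP. It is already present for planar graphs. Given (UG), it tends to a factor of 2 as the excluded clique grows.

Two questions remain. The first is the exact cost of search for planar graphs. We place it in $(1/4,1/2]$, and our lower bound is only slightly above $1/4$. The second is whether the cost equals $1/2$ for some fixed $H$. The minor in Theorem 5 grows very quickly as $c$ approaches $1/2$, and a rounding tailored to $H$ might always save a little.

## References

1. N. Alon, P. Seymour, R. Thomas. A separator theorem for nonplanar graphs. *J. Amer. Math. Soc.* 3, 1990.
2. S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM* 45, 1998.
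3. N. Bansal, D. Reichman, S. W. Umboh. LP-based robust algorithms for noisy minor-free and bounded treewidth graphs. In *SODA*, 2017. arXiv:1606.05198.
4. T. M. Chan, S. Har-Peled. Approximation algorithms for maximum independent set of pseudo-disks. *Discrete Comput. Geom.* 48, 2012.
5. S. Chawla, R. Krauthgamer, R. Kumar, Y. Rabani, D. Sivakumar. On the hardness of approximating multicut and sparsest-cut. *Comput. Complexity* 15, 2006.
6. M. Chlebík, J. Chlebíková. Complexity of approximating bounded variants of optimization problems. *Theor. Comput. Sci.* 354, 2006.
7. E. Dahlhaus, D. S. Johnson, C. H. Papadimitriou, P. D. Seymour, M. Yannakakis. The complexity of multiterminal cuts. *SIAM J. Comput.* 23, 1994.
8. U. Feige. A threshold of ln n for approximating set cover. *J. ACM* 45, 1998.
9. U. Feige, S. Jozeph. Separation between estimation and approximation. In *ITCS*, 2015.
10. E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica* 18, 1998.
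11. H. Furstenberg, Y. Katznelson. A density version of the Hales-Jewett theorem. *J. Anal. Math.* 57, 1991.
12. M. R. Garey, D. S. Johnson, L. Stockmeyer. Some simplified NP-complete graph problems. *Theor. Comput. Sci.* 1, 1976.
13. A. Gupta, E. Lee, J. Li, P. Manurangsi, M. Włodarczyk. Losing treewidth by separating subsets. In *SODA*, 2019. arXiv:1804.01366.
14. S. Khot. On the power of unique 2-prover 1-round games. In *STOC*, 2002.
15. B. Kille, R. Groot Koerkamp, D. McAdams, A. Liu, T. J. Treangen. A near-tight lower bound on the density of forward sampling schemes. *Bioinformatics* 41, 2025.
16. J. Kleinberg, É. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *J. ACM* 49, 2002.
17. A. Magen, M. Moharrami. Robust algorithms for Max Independent Set on minor-free graphs based on the Sherali-Adams hierarchy. In *APPROX*, 2009.
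18. R. Manokaran, J. Naor, P. Raghavendra, R. Schwartz. SDP gaps and UGC hardness for multiway cut, 0-extension, and metric labeling. In *STOC*, 2008.
19. D. Moshkovitz, R. Raz. Two-query PCP with subconstant error. *J. ACM* 57, 2010.
20. OpenAI. The Unique Games Theorem. Preprint, September 2026. github.com/openai/math.
21. R. Raz. A parallel repetition theorem. *SIAM J. Comput.* 27, 1998.
22. A. Thomason. An extremal function for contractions of graphs. *Math. Proc. Cambridge Philos. Soc.* 95, 1984.
23. O. Verbitsky. Towards the parallel repetition conjecture. *Theor. Comput. Sci.* 157, 1996.
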